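# ASYMPTOTIC BEHAVIOR OF SOLUTIONS OF MONOTONE STOCHASTIC GENERALIZED EQUATIONS

Claude

*Autonomous unpublished manuscript*

Sample mean approximations of a generalized equation in $\Re^m$ are considered. The random multifunction is monotone, has a square integrable bound and may be discontinuous. The true solution set is nonempty and bounded. When the noise has nonsingular covariance, the sample solutions are shown to be close to the solutions of the true equation perturbed by a random vector and a random skew-symmetric matrix. For bounded multifunctions, at a fixed confidence level, the error is of order $n^{-1/4}$ relative to the displacement that perturbations of order $n^{-1/2}$ can produce. Under strong monotonicity the covariance condition can be dropped, and the order is then $n^{-1/6}$. Both exponents are best possible in the worst case. Without the matrix no rate holds in general, even for strongly convex-concave problems. An expansion of Lagrange multipliers without strong regularity, and a limit law for problems with nonunique solutions, are obtained under covariance conditions.

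**1. Introduction.** Let $\xi_1,\xi_2,\dots$ be independent random elements with a common distribution $F$, let $A(\cdot,\xi)$ be a monotone multifunction in $\Re^m$, and let $T$ be maximal monotone. We compare the sample equation

$$(\hat P_n)\qquad 0\in \Gamma_n(z)+T(z),\qquad \Gamma_n(z)=n^{-1}\sum_{i=1}^n A(z,\xi_i),$$

with the true equation

$$(P_0)\qquad 0\in G(z)+T(z),\qquad G(z)=E A(z,\xi).$$

The main example is a convex program whose objective and constraints are expectations. There $z=(x,y)$ consists of the decision and the Lagrange multipliers, and $A$ is the saddle subdifferential of the random Lagrangian. Convex-concave minimax problems and monotone variational inequalities have the same form. In programs with recourse, $A(\cdot,\xi)$ has jumps.

Limit laws for generalized equations with continuous random mappings were obtained by King and Rockafellar 1993, under a generalized differentiability condition on the true solution mapping. Davis, Drusvyatskiy and Jiang 2024 proved asymptotic normality and optimality when that mapping is smooth. Shapiro 1993 allowed discontinuous mappings and separated probability from sensitivity analysis. He compared $\hat z_n$ with a solution $\bar z(\zeta_n)$ of

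$$0\in G(z)+\zeta_n+T(z), \tag{1.1}$$

where $\zeta_n$ is the sampling error at the true solution $z_0$. His theorem assumes that $z_0$ is unique and Lipschitz stable, and it uses an equicontinuity condition going back to Huber 1967. It gives the remainder $o_p(n^{-1/2})$ for the component $x$. The corresponding statement for the multipliers was left to further conditions, such as the strong regularity of Robinson 1980.

More is known for minimization of a convex sample mean. For sample quantiles the remainder has exact order $n^{-3/4}$ in probability (Bahadur 1966, Kiefer 1967). Haberman 1989, Niemiro 1992 and Brunel 2025 treat nondifferentiable convex integrands with a smooth expectation. For bounded random monotone operators, Areces, Duchi and Sommers 2026 add an artificial random vector to a regularized sample equation in order to find nearly stationary points of the true one.

We ask what replaces (1.1) when monotonicity is the only structure available. The answer is the equation

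$$(R_n)\qquad 0\in G(z)+\zeta_n+W_n(z-z_0)+T(z),$$

where $W_n$ is a centered sample mean of *skew-symmetric* matrices. The sampling error therefore acts as an infinitesimal rigid motion, described by $m(m+1)/2$ sample means.

Let $\omega(s)$ be the diameter of the set of solutions of $(P_0)$ under additive perturbations of norm at most $s$. Suppose that $A$ is bounded, the true solution set is nonempty and bounded, and the noise has nonsingular covariance. Theorem 3.1 shows that, with probability at least $1-\epsilon$, all solutions of $(\hat P_n)$ and $(R_n)$ satisfy

$$\|\hat z_n-\bar z_n\|\le c\,n^{-1/4}\,\omega(tn^{-1/2}).$$

The constants depend only on $m$, $\epsilon$, the bound on $A$ and the lower bound on the covariance. No differentiability, equicontinuity, growth or uniqueness condition is imposed. Theorem 3.2 gives the remainder $n^{-2/3}$ for bounded $A$ and strongly monotone $G+T$, with arbitrary covariance. Both theorems extend, with slower rates, to square integrable bounds.

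In §4 we fix the distribution. For a Lipschitz stable solution and nonsingular noise we show that (1.1) is correct to first order in all components, multipliers included. For nonunique solutions we identify the limit law of $\hat z_n$, again under a covariance condition. In §5 we show that the remainder in (1.1) can be arbitrarily close to order $n^{-1/2}$, whatever sample mean is used as $\zeta_n$. We also show that the two exponents for $(R_n)$ cannot be improved. Stochastic programs are discussed in §6.

Three restrictions should be kept in mind. Each $A(\cdot,\xi)$ must be monotone, which Shapiro 1993 does not require. Our constants depend on the dimension. Finally, the matrix function that is averaged in $W_n$ depends on the problem, on $n$ and on $\epsilon$.

The proofs use several known ideas. A vector field with vanishing symmetric derivative is a rigid motion, and Lemma 2.1 is a discrete quantitative form of this fact, in the spirit of Korn's inequality. Nonnegativity of Bregman divergences was used to control sampling errors in convex minimization by Carmon, Livni and Yehudayoff 2024. The parametrization of monotone graphs is due to Minty 1962 (see also Alberti and Ambrosio 1999). Counting small cubes that contain a zero of a random field is a standard device (Azaïs and Wschebor 2009).

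Coordinates are written as superscripts, and $x\cdot y$ is the scalar product. The letter $C$ denotes constants that depend only on $m$. We assume $n\ge2$ and put $\nu_n(f)=n^{-1/2}\sum_{i=1}^n(f(\xi_i)-Ef)$.

**2. Rigidity of the sampling error.** The following three assumptions are in force throughout §§2–4.

ASSUMPTION A1. *The multifunction $T$ is maximal monotone and its domain lies in a closed set $Z$. For every $\xi$, the multifunction $A(\cdot,\xi)$ is monotone on $Z$, with nonempty convex values and closed graph. For every $z\in Z$, $A(z,\cdot)$ is measurable.*

ASSUMPTION A2. *There is a function $L$ with $EL^2=1$ such that $\|a\|\le L(\xi)$ for all $z\in Z$ and $a\in A(z,\xi)$.*

ASSUMPTION A3. *The solution set $Z_0$ of $(P_0)$ is nonempty and bounded.*

The value $1$ in A2 is a normalization, since the equations can be multiplied by a positive constant. The set $G(z)$ consists of the expectations of measurable selections of $A(z,\cdot)$. It is convex and compact, and its support function is the expected support function of $A(z,\xi)$. By Fatou's lemma $G$ has closed graph.

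Both $G+T$ and $\Gamma_n+T$ are maximal monotone. Indeed, for any $w$, Kakutani's theorem applied to $a\mapsto G((I+T)^{-1}(w-a))$ shows that $w$ is in the range of $I+G+T$. Minty's theorem then applies, and the same argument works for $\Gamma_n$.

We use the following properties of a maximal monotone $M$ in $\Re^m$ (Rockafellar and Wets 1998, Chapter 12).

(M1) The graph of $M$ is closed and the sets $M^{-1}(v)$ are convex. Adding a monotone affine mapping preserves maximality.

(M2) The range of $M$ contains the interior of its convex hull.

(M3) If $M^{-1}(v)$ is nonempty and bounded, then $M^{-1}$ is nonempty-valued and bounded on a neighborhood of $v$.

Put

$$Z_s=\{z:\ \operatorname{dist}(0,G(z)+T(z))\le s\},\qquad \omega(s)=\operatorname{diam}Z_s,$$

and let $\omega(s,h)$ be the width of $Z_s$ in the unit direction $h$. By (M3), $\omega(s)$ is finite for small $s$. Whenever it is finite, the range of $G+T$ contains the ball of radius $s$ about zero, because it meets this ball in a nonempty, closed and relatively open set.

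A measurable selection $a(\xi)\in A(z,\xi)$ *represents* the pair $(z,v)$ if $v-Ea\in T(z)$. Every pair in the graph of $G+T$ has such a selection. The next assumption is used only where it is mentioned.

ASSUMPTION A4. *There are $\sigma>0$ and $s_0>0$ such that every pair $(z,v)$ in the graph of $G+T$ with $\|v\|\le s_0$ is represented by a selection with covariance matrix at least $\sigma^2I$.*

Under A4 we always choose selections with this property. Fix $z_0\in Z_0$ and a selection $a_0$ representing $(z_0,0)$. Given a skew-symmetric matrix function $W(\xi)$, the equation $(R_n)$ is formed with

$$\zeta_n=n^{-1/2}\nu_n(a_0),\qquad W_n=n^{-1/2}\nu_n(W).$$

Our rates are expressed through the number $\delta_n\in(0,1]$ given by

$$\delta_n^2=\min_{\tau\ge0}\left\{\tau n^{-1/2}+E[L^2;\,L>\tau]\right\}. \tag{2.1}$$

Always $\delta_n\to0$. In the bounded case $L\equiv1$ we have $\delta_n=n^{-1/4}$.

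We now change scale. Fix $t\ge1$ and a finite $r>0$ with $r\ge\omega(tn^{-1/2})$, and put

$$M(u)=n^{1/2}(G+T)(z_0+ru),\qquad \hat M(u)=n^{1/2}(\Gamma_n+T)(z_0+ru).$$

Let $\mathscr P$ be the compact set of pairs $p=(u_p,v_p)$ with $v_p\in M(u_p)$ and $\|v_p\|\le t$. It contains the pair $0$, and the points $u_p$ form a set of diameter at most one. For each $p$ choose a selection $a_p$ representing $(z_0+ru_p,n^{-1/2}v_p)$, and write $b_p=a_p-a_0$. Then

$$v_p+\nu_n(a_p)\in\hat M(u_p). \tag{2.2}$$

The random variables $\phi_{pq}=(a_p-a_q)\cdot(u_p-u_q)$ are nonnegative because $A(\cdot,\xi)$ is monotone. Since $T$ is monotone, their means are small:

$$E\phi_{pq}\le n^{-1/2}(v_p-v_q)\cdot(u_p-u_q)\le 2tn^{-1/2}.$$

The identity $b_p\cdot u_q+b_q\cdot u_p=\phi_{p0}+\phi_{q0}-\phi_{pq}$ therefore gives

$$E|b_p\cdot u_q+b_q\cdot u_p|\le 6tn^{-1/2},\qquad p,q\in\mathscr P. \tag{2.3}$$

The set of points $u_p$ may be very thin in some directions, so we adapt the coordinates to it. Fix $\delta\in[\delta_n,1]$. Choose $p_1,p_2,\dots$ successively so that $u_{p_j}$ has the largest possible distance $\rho_j$ from the span of its predecessors. Continue as long as this distance exceeds $\delta^2$, and let $l\le m$ be the number of points chosen.

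Orthonormalize these points in order, complete the result to an orthonormal basis $e_1,\dots,e_m$, and put $\rho_j=\delta^2$ for $j>l$. In this basis,

$$1\ge\rho_1\ge\dots\ge\rho_m\ge\delta^2,\qquad |u_p^j|\le\rho_j\quad(p\in\mathscr P).$$

The matrix $(u_{p_j}^k/\rho_k)_{j,k\le l}$ is triangular, with unit diagonal and entries bounded by one. Inverting it, we obtain

$$\rho_je_j=\sum_{k\le l}\lambda_{jk}u_{p_k},\qquad |\lambda_{jk}|\le C\quad(j\le l). \tag{2.4}$$

A skew-symmetric matrix function $\Omega(\xi)$ will be called a *$\delta$-fit* if the residuals $g_p=b_p-\Omega u_p$ and the entries of $\Omega$ satisfy

$$|\Omega^{jk}|\le \frac{C_0L}{\max(\rho_j,\rho_k)},\qquad E(g_p^j)^2\le\frac{C_0^2\delta^2}{\rho_j} \tag{2.5}$$

for all $j,k$ and $p\in\mathscr P$. Here $C_0$ is a sufficiently large constant that depends only on $m$. In particular, it does not depend on $t$.

LEMMA 2.1. *For $\delta=\min\{1,t^{1/2}\delta_n\}$ there is a $\delta$-fit which is a linear function, with deterministic coefficients, of $b_{p_1},\dots,b_{p_l}$.*

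PROOF. If $\delta=1$, then $l=0$ and we take $\Omega=0$. Otherwise put $\gamma_j=\sum_k\lambda_{jk}b_{p_k}$ for $j\le l$, so that $\|\gamma_j\|\le CL$. By (2.3), (2.4) and bilinearity, for $j,k\le l$ and $p\in\mathscr P$,

$$E|\rho_jb_p^j+\gamma_j\cdot u_p|\le Ctn^{-1/2},\qquad E|\rho_k\gamma_j^k+\rho_j\gamma_k^j|\le Ctn^{-1/2}. \tag{2.6}$$

Define $\Omega^{kj}=-\Omega^{jk}=\gamma_j^k/\rho_j$ for $j\le l$ and $k>j$, and let all other entries be zero. The first bound in (2.5) holds, and $\|g_p\|\le CL$. This proves the second bound for $j>l$.

For $j\le l$, direct substitution gives

$$\rho_jg_p^j=(\rho_jb_p^j+\gamma_j\cdot u_p)-\gamma_j^ju_p^j-\sum_{k<j}(\rho_k\gamma_j^k+\rho_j\gamma_k^j)\frac{u_p^k}{\rho_k}.$$

Each term is controlled by (2.6), the middle one by the case $k=j$. Hence $\rho_jE|g_p^j|\le Ctn^{-1/2}$. With $\tau$ attaining the minimum in (2.1),

$$\rho_jE(g_p^j)^2\le C\tau\rho_jE|g_p^j|+CE[L^2;L>\tau]\le Ct\delta_n^2.\qquad\square$$

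**3. Expansion of the solutions.** Lemma 2.1 controls the residual at each fixed point of the graph. We shall need it at points that depend on the sample. The next two lemmas show that this costs only a constant factor.

LEMMA 3.1. *Let $Y(\xi)\in\Re^k$ have covariance matrix $\Sigma$ and satisfy $\|Y\|\le c_0L$. Let $B$ be a diagonal matrix with diagonal entries at least $\delta_n$, and let $I\subset\{1,\dots,n\}$ have at least $n/3$ elements. Then, for every $x$,*

$$P\Big\{n^{-1/2}\sum_{i\in I}Y(\xi_i)\in x+B[-1,1]^k\Big\}\le c\,\frac{\det B}{\det(B^2+\Sigma)^{1/2}},$$

*where $c$ depends only on $k$ and $c_0$.*

PROOF. Let $\tau$ attain (2.1), let $(Y',L')$ be an independent copy of $(Y,L)$, and let $\|\theta\|\le(c_0\delta_n)^{-1}$. Put $U=\theta\cdot(Y-Y')$. If $\max(L,L')\le\tau$, then $n^{-1/2}|U|\le2$, since $\tau\le\delta_n^2n^{1/2}$. Moreover,

$$E[U^2;\ \max(L,L')>\tau]\le 8\delta_n^{-2}E[L^2;L>\tau]\le8.$$

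Using $1-\cos s\ge s^2/4$ for $|s|\le2$, we find

$$|E\exp(in^{-1/2}\theta\cdot Y)|^2=E\cos(n^{-1/2}U)\le1-(4n)^{-1}(2\theta\cdot\Sigma\theta-8)_+.$$

So the characteristic function of the sum has modulus at most $\exp(1/3-\theta\cdot\Sigma\theta/12)$ at $\theta$.

The inequality of Esseen 1966 bounds the probability of any translate of $[-1,1]^k$ by a constant times the integral of the modulus of the characteristic function over a fixed ball about zero. Apply it to $B^{-1}$ times the sum, with the ball of radius $1/c_0$. The result is at most a constant times

$$\int_{\Re^k}\exp\{-\theta\cdot(I+B^{-1}\Sigma B^{-1})\theta/12\}\,d\theta,$$

which gives the assertion. $\square$

LEMMA 3.2. *Let $Y$ be as in Lemma 3.1 and let $\delta\ge\delta_n$. Let $X=\nu_n(Y)$, and let $X^\circ$ be obtained by rounding each coordinate of $X$ down to a multiple of $\delta$. For each $x\in\delta\mathbb Z^k$ let $f_x$ be a function with $Ef_x^2\le1$. For every $\epsilon>0$ there is $K_1$, depending only on $k,c_0,\epsilon$, such that*

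$$P\{|\nu_n(f_{X^\circ})|>K_1\}\le\epsilon.$$

PROOF. Put $\Lambda=\delta^2I+\Sigma$. The vector $X$ lies outside the ellipsoid $\{x:x\cdot\Lambda^{-1}x\le H^2\}$ with probability at most $k/H^2$. Every grid cube meeting this ellipsoid lies in the ellipsoid with $H+k^{1/2}$ in place of $H$. There are therefore at most $c(1+H)^k\delta^{-k}(\det\Lambda)^{1/2}$ such cubes.

Split the sample into two parts of size at least $n/3$, and write $\nu_n=\nu_n'+\nu_n''$ accordingly. Condition on the first part and apply Lemma 3.1, with $B=\delta I$, to the second. Together with Chebyshev's inequality this gives

$$P\{|\nu_n'(f_x)|>K_1/2,\ X^\circ=x\}\le cK_1^{-2}\delta^k(\det\Lambda)^{-1/2}.$$

The same holds for $\nu_n''$. Summing over the cubes, the probability in question is at most $k/H^2+c(1+H)^kK_1^{-2}$. Choose first $H$ and then $K_1$. $\square$

Now let $\Omega$ be a $\delta$-fit, and put $d=m(m+1)/2$. Let $Y\in\Re^d$ consist of $a_0$ and the numbers $\rho_j\Omega^{jk}$, $j<k$. Then $\|Y\|\le CL$. In the same way every $x\in\Re^d$ encodes a vector and a skew-symmetric matrix $\Omega_x$, and thus an affine mapping $R_x$ with linear part $\Omega_x$. This mapping is linear in $x$, and

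$$\|R_x(u_p)\|\le C_1\|x\|,\qquad p\in\mathscr P,$$

with $C_1\ge1$ depending only on $m$. Put $X=\nu_n(Y)$. For $W=\Omega/r$, the equation $(R_n)$ becomes $0\in M(u)+R_X(u)$. Also

$$\nu_n(a_p)=R_X(u_p)+\nu_n(g_p). \tag{3.1}$$

Take deterministic numbers $\beta_j$ with $\delta\rho_j^{-1/2}\le\beta_j\le1$, and a number $K\ge1$. Define

$$Q=\prod_j[-\beta_j,\beta_j],\qquad \|u\|_\beta=\max_j\beta_j|u^j|,$$

$$\bar{\mathscr P}=\{(u,v):\ v\in M(u),\ v+R_X(u)\in2KQ\}.$$

Let $\Delta$ be the diameter, in the norm $\|\cdot\|_\beta$, of the set of first components of $\bar{\mathscr P}$.

LEMMA 3.3. *For every $\epsilon>0$ there is $K_0=K_0(m,\epsilon)$ with the following property. Let $K\ge K_0$ and $t=(2C_1+2m^{1/2}+1)K$. Then, for any $\delta$-fit and any $\beta$ as above, the following hold on an event of probability at least $1-\epsilon$.*

(a) *$\|X\|\le K$, and both $M+R_X$ and $\hat M$ have zeros.*

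(b) *$\bar{\mathscr P}$ is a connected subset of $\mathscr P$.*

(c) *If $\operatorname{dist}(0,\hat M(\hat u))\le\delta$ and $(\bar u,\bar v)\in\bar{\mathscr P}$, then $\|\hat u-\bar u\|_\beta\le3\Delta$.*

PROOF. We start with a deterministic claim. If $\|x\|\le2K$ and $w\in2KQ$, then the system

$$v\in M(u),\qquad v+R_x(u)=w \tag{3.2}$$

has a solution, and all its solutions lie in $\mathscr P$.

By the choice of $t$ we have $\|w-R_x(u_p)\|<t$ for all $p\in\mathscr P$. So Kakutani's theorem applies to $v\mapsto w-R_x(M^{-1}(v))$ on the ball of radius $t$, and gives a solution with $\|v\|<t$. The same inequality shows that no solution has $\|v\|=t$. The solution set is convex by (M1), and the claim follows.

Since $E\|X\|^2\le C$, we have $\|X\|\le K$ with probability at least $1-\epsilon/2$ when $K_0$ is large. On this event $M+R_X$ has a zero, and $\bar{\mathscr P}$ is a compact subset of $\mathscr P$. The continuous mapping $(u,v)\mapsto v+R_X(u)$ takes it onto the box $2KQ$ and has convex fibers. This proves (b).

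For each grid point $x\in\delta\mathbb Z^d$ with $\|x\|\le2K$, each $j$ and each sign, fix a solution $p(x,j,\pm)$ of (3.2) with $w=\pm K\beta_je_j$. If $K\ge d^{1/2}$ and $\|X\|\le K$, the $2m$ points $p=p(X^\circ,j,\pm)$ are defined.

By (2.5), $E(g_p^k)^2\le C_0^2\beta_k^2$ for every $p\in\mathscr P$. Apply Lemma 3.2 to the $2m^2$ families $f_x=g^k_{p(x,j,\pm)}/(C_0\beta_k)$, with $f_x=0$ for $\|x\|>2K$. If $K_0$ is large, then outside a further event of probability $\epsilon/2$ all the $2m$ points satisfy

$$\nu_n(g_p)\in\frac K{4m}Q.$$

We also require $K_0\ge4m(C_1d^{1/2}+1)$. Since $\|R_{X-X^\circ}(u_p)\|\le C_1d^{1/2}\delta$ and $\delta\le\beta_k$, these points belong to $\bar{\mathscr P}$. By (2.2) and (3.1), the vectors $\hat v_p=v_p+\nu_n(a_p)\in\hat M(u_p)$ satisfy

$$\hat v_p-w\in\pm K\beta_je_j+\frac K{2m}Q\qquad\text{whenever }\|w\|\le\delta.$$

Given $h\in\Re^m$, choose $j$ and the sign so that $\pm\beta_jh^j=\|h\|_\beta$. For the corresponding $p$ and every $h'$,

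$$h\cdot(\hat v_p-w)\ge\tfrac12K\|h\|_\beta,\qquad h'\cdot(\hat v_p-w)\le\tfrac32K\|h'\|_\beta. \tag{3.3}$$

For $w=0$, the first inequality shows that zero is interior to the convex hull of the vectors $\hat v_p$. By (M2), $\hat M$ has a zero, which completes (a).

Finally, let $w\in\hat M(\hat u)$ with $\|w\|\le\delta$, and take $h=\hat u-\bar u$. Monotonicity of $\hat M$ gives

$$(\hat u-\bar u)\cdot(\hat v_p-w)\le(u_p-\bar u)\cdot(\hat v_p-w).$$

Now (c) follows from (3.3). $\square$

We call $z$ an *approximate solution* of $(\hat P_n)$ if $\operatorname{dist}(0,\Gamma_n(z)+T(z))\le\delta_nn^{-1/2}$. Our main result is the following.

THEOREM 3.1. *For every $\epsilon\in(0,1)$ there are constants $t$ and $c$, depending only on $m$ and $\epsilon$, with the following property. Suppose that Assumptions* A1–A4 *hold, that $s=tn^{-1/2}\le s_0$ and that $\omega(s)<\infty$. Then there is a skew-symmetric matrix function $W(\xi)$ such that, with probability at least $1-\epsilon$, both $(\hat P_n)$ and $(R_n)$ have solutions and*

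$$\|\hat z_n-\bar z_n\|\le c\,\sigma^{-m}\delta_n\,\omega(s) \tag{3.4}$$

*for every approximate solution $\hat z_n$ of $(\hat P_n)$ and every solution $\bar z_n$ of $(R_n)$. On the same event, for all unit vectors $h$,*

$$|h\cdot(\hat z_n-\bar z_n)|\le c\,\sigma^{-m}\left\{\delta_n[\omega(s)\,\omega(s,h)]^{1/2}+\delta_n^2\,\omega(s)\right\}. \tag{3.5}$$

*The function $W$ depends linearly on selections of $A(z,\xi)$ at no more than $m+1$ deterministic points.*

PROOF. Take $K$ and $t$ from Lemma 3.3, applied with $\epsilon/2$. If $\omega(s)=0$, take any $r>0$; then $\Delta=0$ and the lemma gives the result. Otherwise take $r=\omega(s)$. Use the fit of Lemma 2.1, and put

$$\beta_j=\delta\rho_j^{-1/2},\qquad B=\operatorname{diag}(\beta_j),\qquad D=\operatorname{diag}(\rho_j^{1/2}).$$

Thus $DQ=[-\delta,\delta]^m$. Below, $c$ denotes constants depending only on $m$ and $\epsilon$.

Parametrize $\mathscr P$ by $\mu(p)=D^{-1}u_p+Dv_p$. By monotonicity,

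$$\|D^{-1}(u_p-u_q)\|^2+\|D(v_p-v_q)\|^2\le\|\mu(p)-\mu(q)\|^2. \tag{3.6}$$

Since $|\mu^j(p)|\le(1+t)\rho_j^{1/2}$ and $\rho_j^{1/2}\ge\delta$, the set $\mu(\mathscr P)$ meets at most $c/\det B$ cubes of the grid of side $\delta$. For each of them fix a representative $q\in\mathscr P$ with $\mu(q)$ in the cube.

Suppose that the event of Lemma 3.3 occurs and that a cube meets $\mu(\bar{\mathscr P})$. The entries of $D\Omega_XD$ are at most $\|X\|$ in absolute value. So (3.6) shows that the representative of this cube satisfies

$$v_q+R_X(u_q)\in CKQ. \tag{3.7}$$

Let $N$ be the number of representatives satisfying (3.7).

For a fixed $q$ we have $R_X(u_q)=\nu_n(a_q-g_q)$ and $\|a_q-g_q\|\le CL$. Let $\Sigma_q$ be the covariance matrix of $a_q-g_q$. By A4 and (2.5), in the semidefinite order,

$$\sigma^2I\le\operatorname{Cov}(a_q)\le2\Sigma_q+2\operatorname{Cov}(g_q)\le C(\Sigma_q+B^2).$$

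Cover $CKQ$ by translates of $Q$ and apply Lemma 3.1. The probability of (3.7) is then at most $c\sigma^{-m}\det B$. Consequently $EN\le c\sigma^{-m}$. With a larger $c$, we have $N\le c\sigma^{-m}$ outside an event of probability $\epsilon/2$.

The set $\mu(\bar{\mathscr P})$ is connected and is covered by $N$ cubes, so its diameter is at most $m^{1/2}N\delta$. By (3.6), $\Delta\le m^{1/2}N\delta^2$. Lemma 3.3(c) now gives

$$|\hat u^j-\bar u^j|\le c\,\sigma^{-m}\delta\rho_j^{1/2},\qquad j=1,\dots,m. \tag{3.8}$$

Since $\delta\le t^{1/2}\delta_n$, this proves (3.4).

For a unit vector $h$, (2.4) gives $\rho_j|h^j|\le C\omega(s,h)/r$ for $j\le l$, while $\rho_j=\delta^2$ for $j>l$. Multiply (3.8) by $|h^j|\le|h^j|^{1/2}$ and sum over $j$ to obtain (3.5). $\square$

Assumption A4 served only to bound $\Delta$. Strong monotonicity of the true equation can be used instead. The sample equation need not be strongly monotone.

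THEOREM 3.2. *Suppose that Assumptions* A1–A3 *hold and that $G+T-\alpha I$ is monotone for some $\alpha>0$. For every $n\ge2$ and $\epsilon\in(0,1)$ there is a skew-symmetric $W(\xi)$ such that, with probability at least $1-\epsilon$, the equation $(\hat P_n)$ has a solution and all its approximate solutions satisfy*

$$\|\hat z_n-\bar z_n\|\le c\,\alpha^{-1}n^{-1/2}\delta_n^{2/3}.$$

*Here $\bar z_n$ is the unique solution of $(R_n)$, and $c$ depends only on $m$ and $\epsilon$.*

PROOF. Take $K$ and $t$ from Lemma 3.3, and put $r=2t\alpha^{-1}n^{-1/2}$. Then $r\ge\omega(tn^{-1/2})$, and $M+R_X$ is strongly monotone with modulus $2t\ge1$. Use the fit of Lemma 2.1, and put

$$\kappa=\delta^{2/3},\qquad \beta_j=\min\{1,\max(\kappa,\kappa^2/\rho_j)\}.$$

This choice is admissible because the geometric mean of $\kappa$ and $\kappa^2/\rho_j$ is $\delta\rho_j^{-1/2}\le1$.

On the event of Lemma 3.3, let $h$ be the difference of the first components of two points of $\bar{\mathscr P}$. Since $|h^j|\le2\rho_j$, we have $\beta_j|h^j|\le\kappa\|h\|+2\kappa^2$. By strong monotonicity,

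$$\|h\|^2\le4K\sum_j\beta_j|h^j|\le4Km(\kappa\|h\|+2\kappa^2).$$

Thus $\|h\|\le c\kappa$ and $\Delta\le c\kappa^2$. As $\beta_j\ge\kappa$, Lemma 3.3(c) gives

$$\|\hat u-\bar u\|\le c\,\delta^{2/3}. \tag{3.9}$$

Multiplication by $r$ completes the proof. $\square$

The bounds (3.8) and (3.9) were derived from (2.5) alone. They hold for any $\delta\in[\delta_n,1]$ and any $\delta$-fit, and (3.8) holds for any admissible $r$.

COROLLARY 3.1. *Theorems 3.1 and 3.2 remain valid, with larger constants and on an enlarged probability space, when $(\zeta_n,W_n)$ is replaced by a suitably coupled centered normal pair with the same covariance.*

PROOF. We use the following result of Zaitsev 1987, in its coupling form. Let a sum of independent centered vectors in $\Re^d$ have summands of norm at most $b$, and let $\lambda>0$. The sum can be coupled with a centered normal vector of the same covariance so that their distance exceeds $\lambda$ with probability at most $c_d\exp(-\lambda/(c_db))$.

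Split $Y$ according to whether $L\le\tau$, with $\tau$ attaining (2.1). The first part contributes to $X$ summands of norm at most $C\delta_n$. The second contributes a vector with second moment at most $C\delta_n^2$. Couple the first part as above, and adjoin a normal counterpart of the second with the correct joint covariance.

This gives a normal $X^*$ with the covariance of $X$, such that $\|X-X^*\|\le K_2\delta$ outside an event of probability $\epsilon/2$, where $K_2=K_2(m,\epsilon)$. Repeat the preceding proofs with $\epsilon/2$ in place of $\epsilon$ and with $K\ge C_1K_2$. Then $\|X^*\|\le2K$. By the claim about (3.2), the system with $x=X^*$ and $w=0$ has solutions, and all of them lie in $\mathscr P$. They satisfy $v+R_X(u)=R_{X-X^*}(u)\in KQ$. So they lie in $\bar{\mathscr P}$, and Lemma 3.3(c) applies to them. $\square$

The matrix is not needed for pure minimization. If each $A(\cdot,\xi)$ is the subdifferential of a convex function, cyclic monotonicity gives $b_p\cdot u_q\le\phi_{p0}+\phi_{q0}$. Combining this and the symmetric inequality with (2.3), we get $E|b_p\cdot u_q|\le Ctn^{-1/2}$. By (2.4) and the last step in the proof of Lemma 2.1, $\Omega=0$ is then a fit. We shall see in §5 that saddle problems behave differently.

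**4. Asymptotics for a fixed distribution.** In this section the problem is fixed, $n\to\infty$, and $\hat z_n$ is any measurable sequence with

$$\operatorname{dist}(0,\Gamma_n(\hat z_n)+T(\hat z_n))=o_p(n^{-1/2}). \tag{4.1}$$

Consider first the case $\omega(s)=O(s)$ as $s\downarrow0$. This means that $z_0$ is unique and semi-stable in the sense discussed by Shapiro 1993, §3. The perturbed equations may still have many solutions. Let $\bar z(\zeta_n)$ be any measurable choice of a solution of (1.1), which exists with probability tending to one by (M3).

THEOREM 4.1. *Suppose that Assumptions* A1–A3 *hold. Suppose also that either $G+T$ is strongly monotone, or Assumption* A4 *holds and $\omega(s)=O(s)$. Then*

$$\hat z_n=\bar z(\zeta_n)+o_p(n^{-1/2}).$$

PROOF. Fix $\epsilon$ and the corresponding $t$. Choose an admissible $r$ that is a constant multiple of $n^{-1/2}$, using the value in Theorem 3.2 in the strongly monotone case. We claim that

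$$\eta_n:=\sup_{p,q\in\mathscr P}E(b_p\cdot u_q)^2\to0.$$

Take any sequences $p=p(n)$ and $q=q(n)$, and put $\theta_p=\operatorname{dist}(a_p(\xi),A(z_0,\xi))$. Since $r\to0$ and $A(\cdot,\xi)$ is bounded with closed graph, $\theta_p\to0$ for every $\xi$.

Let $a'$ be the point of $A(z_0,\xi)$ nearest to $a_p$. Monotonicity gives $a'\cdot u_q\le a_q\cdot u_q$, and hence

$$b_p\cdot u_q\le\phi_{q0}+\theta_p.$$

In the same way $b_q\cdot u_p\le\phi_{p0}+\theta_q$. Both right sides tend to zero in probability. By (2.3), so does the sum of the left sides. Therefore $b_p\cdot u_q\to0$ in probability. It is dominated by $2L$, and the claim follows.

Choose $\delta=\delta(n)\to0$ with $\delta\ge\max(\delta_n,\eta_n^{1/4})$, so slowly that the distance in (4.1) is at most $\delta n^{-1/2}$ with probability tending to one. For $j\le l$, (2.4) gives

$$\rho_j^2E(b_p^j)^2\le C\eta_n\le C\delta^4\le C\delta^2\rho_j.$$

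For $j>l$, the second bound in (2.5) follows from $\|b_p\|\le2L$. Thus $\Omega=0$ is a $\delta$-fit. By (3.8) or (3.9), $\|\hat z_n-\bar z(\zeta_n)\|$ is at most a deterministic sequence of order $o(n^{-1/2})$, with probability at least $1-\epsilon-o(1)$. Since $\epsilon$ is arbitrary, the theorem follows. $\square$

When the solution is not unique, the matrix can appear in the limit law itself. The set $Z_0$ is compact and convex. Let $V$ be the span of $Z_0-z_0$ and let $\Pi$ be the orthogonal projection onto $V$. For $z\in Z_0$ let $a_z$ represent $(z,0)$. The argument leading to (2.3), now with $v=0$, shows that for $z,z'\in Z_0$,

$$(a_z-a_0)\cdot(z'-z_0)+(a_{z'}-a_0)\cdot(z-z_0)=0\quad\text{almost surely}.$$

Choose $z_j\in Z_0$ so that the vectors $z_j-z_0$ form a basis of $V$. Define $W_0(\xi):V\to V$ by $W_0(z_j-z_0)=\Pi(a_{z_j}-a_0)$. The last identity shows that $W_0$ is skew-symmetric and that, for each $z\in Z_0$,

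$$\Pi a_z=\Pi a_0+W_0(z-z_0)\quad\text{almost surely}. \tag{4.2}$$

Let $(\zeta^*,W^*)$ be a centered normal pair with the covariance of $(\Pi a_0,W_0)$, and put $R^*(z)=\zeta^*+W^*(z-z_0)$.

THEOREM 4.2. *Suppose that Assumptions* A1–A3 *hold, that $\dim V\ge1$, and that $\Pi a_z$ has nonsingular covariance on $V$ for every $z\in Z_0$. Then the variational inequality*

$$0\in\zeta^*+W^*(z-z_0)+N_{Z_0}(z) \tag{4.3}$$

*almost surely has a unique solution $z^*$, and $\hat z_n$ converges in distribution to $z^*$. If $\dim V$ is odd, then $z^*$ almost surely lies on the relative boundary of $Z_0$.*

PROOF. The solution set of (4.3) is nonempty and convex. Take $z_0=0$ and let $\pi$ be the metric projection onto $Z_0$. Under $w=z-R^*(z)$, the solutions correspond one-to-one to the zeros of

$$\Phi(w)=R^*(\pi w)+w-\pi w,\qquad w\in V.$$

This mapping has Lipschitz constant at most $1+\|W^*\|$. By (4.2) and compactness of $Z_0$, the normal vectors $\Phi(w)$ have uniformly bounded densities on $V$.

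Fix $H$, and consider the cubes of a grid of side $\delta$ in $V$ that meet the ball of radius $H$. If $\|W^*\|\le H$ and a cube contains a zero, then $\|\Phi\|\le C(1+H)\delta$ at its center. So the expected number of cubes containing a zero, on the event $\|W^*\|\le H$, stays bounded as $\delta\to0$. A segment of zeros inside the ball would make this number tend to infinity. Fatou's lemma, followed by $H\to\infty$, proves uniqueness.

Lemma 3.3 with $\delta=1$, $\Omega=0$ and $r=\omega(tn^{-1/2})$ shows that $\hat z_n$ is bounded in probability. Put $R_n^*(z)=\nu_n(\Pi a_0)+\nu_n(W_0)z$. By the Central Limit Theorem, every subsequence has a further subsequence along which $(\hat z_n,R_n^*)$ converges in distribution to some $(\hat z,R^*)$.

For a fixed pair $(z,v)$ in the graph of $G+T$, monotonicity of $\Gamma_n+T$ and the Law of Large Numbers give $(z-\hat z_n)\cdot v\ge-o_p(1)$. Pass to the limit on a countable dense subset of the graph. Maximality then gives $\hat z\in Z_0$. In particular, $\operatorname{dist}(\hat z_n,Z_0)\to0$ in probability.

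For $z\in Z_0$, monotonicity and (4.1) give the sharper inequality $(z-\hat z_n)\cdot\nu_n(a_z)\ge-o_p(1)$. The component of $z-\hat z_n$ orthogonal to $V$ is $o_p(1)$. So by (4.2) we may replace $\nu_n(a_z)$ by $R_n^*(z)$. In the limit, almost surely for all $z\in Z_0$,

$$0\le(z-\hat z)\cdot R^*(z)=(z-\hat z)\cdot R^*(\hat z).$$

Hence $\hat z=z^*$.

Finally, a solution in the relative interior of $Z_0$ satisfies $R^*(z^*)=0$. In odd dimension $W^*$ has a nontrivial kernel, so such a solution could not be unique. $\square$

**5. Necessity of the matrix and sharpness of the rates.** A statistic is called *additive* if it has the form $\sum_{i=1}^nf_n(\xi_i)$, with an arbitrary function $f_n$. In all examples of this section $T(z)=z$ and $A$ is bounded, so all equations have unique solutions. We omit the normalization in A2 and write $u=n^{1/2}z$.

The first result shows that Theorem 4.1 admits no rate, even if $\zeta_n$ is chosen differently.

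THEOREM 5.1. *Let $\eta_n>0$ and $\eta_n\to0$. There is a convex-concave problem in $\Re^2$, with $T(z)=z$ and with $A$ bounded, single-valued and continuous, which satisfies Assumptions* A1–A4 *and has the following property. Along a fixed sequence of sample sizes, all additive statistics $\zeta_n'$ satisfy*

$$\liminf P\{\|\hat z_n-\bar z(\zeta_n')\|>\eta_nn^{-1/2}\}\ge1/4.$$

For the same problem, Theorem 3.1 gives the remainder $n^{-3/4}$ once the matrix is included.

PROOF. Let $\chi$ be the odd function with $\chi'(x)=\min\{1,(2-|x|)_+\}$. Let $\varphi$ be the even $C^1$ function that vanishes on $[-1,1]$ and has $\varphi''=2$ for $1<|x|<2$ and $\varphi''=0$ for $|x|>2$. Since $|\chi|\le3/2$, the functions

$$h_\pm(x,y)=\pm\chi(x)\chi(y)+\varphi(x)-\varphi(y)$$

are convex-concave. The fields $B_\pm=(\partial_xh_\pm,-\partial_yh_\pm)$ are continuous, monotone and of norm at most $5$. On the unit disc $B_\pm(z)=\pm Jz$, where $J(x,y)=(y,-x)$.

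Put $c_1=1/2$. Given $c_k$, choose an even $n_k$ so large that $\eta_{n_k}\le c_k/k^2$ and that $r_k=kn_k^{-1/2}$ is smaller than all preceding $r_j$. Then put $c_{k+1}=c_k/(10k^2n_k^{1/2})$. Let $\xi=(\xi^1,\xi^2,\xi^3)$ consist of independent symmetric signs, and define

$$A(z,\xi)=(\xi^1,\xi^2)+\sum_{j\ge1}c_jB_{\xi^3}(z/r_j).$$

Its covariance is at least $I$ everywhere, and all the assumptions hold.

Take $n=n_k$ and put $\kappa=n^{-1/2}\sum_{j\le k}c_j/r_j$, so that $c_k/k\le\kappa\le1/k$. Let $S=\nu_n((\xi^1,\xi^2))$ and $w=\nu_n(\xi^3)$. For $\|u\|\le k$ the terms with $j\le k$ are linear in $z$. The others contribute at most $5n^{1/2}\sum_{j>k}c_j\le\kappa/k$ after multiplication by $n^{1/2}$. Thus, for $\|u\|\le k$,

$$\|n^{1/2}\Gamma_n(z)-S-\kappa wJu\|\le\kappa/k,\qquad \|n^{1/2}G(z)\|\le\kappa/k.$$

By strong monotonicity,

$$\hat u=-(I+\kappa wJ)^{-1}S+o_p(\kappa)=-S+\kappa wJS+o_p(\kappa).$$

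Let $\mathscr E$ be the event $\|\hat u-\bar u\|\le\eta_n$, where $\bar u=n^{1/2}\bar z(\zeta_n')$. Recall that $\eta_n\le\kappa/k$. On $\mathscr E$ we have $\bar u=-n^{1/2}\zeta_n'+o_p(\kappa)$. Hence on $\mathscr E$ the product $wJS$ differs by $o_p(1)$ from an additive statistic.

Divide the sample into halves and take an independent copy of each half. Combining a first half with a second half gives four samples. The alternating sum of an additive statistic over these four samples is zero. The alternating sum of $wJS$ is $w_1JS_2+w_2JS_1$, where $(S_i,w_i)$ is the difference between the contributions of the two versions of half $i$.

This sum converges in distribution to a vector that is almost surely nonzero. So the probability that $\mathscr E$ occurs for all four samples tends to zero. Therefore $4(1-P(\mathscr E))\ge1-o(1)$. $\square$

The bounds of §3 are uniform over problems. In that sense their exponents are optimal.

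THEOREM 5.2. *There is $c>0$ such that, for all large $n$, there are problems with $T(z)=z$ and $\|A\|\le2$ for which the following holds. For any additive vector and any additive skew-symmetric matrix used in $(R_n)$,*

$$P\{\|\hat z_n-\bar z_n\|>c\,n^{-\gamma}\}\ge c,$$

*in each of these two cases:*

(a) *$m=1$, $\gamma=3/4$, and Assumption* A4 *holds with $\sigma^2=1/2$;*

(b) *$m=2$ and $\gamma=2/3$.*

PROOF. In both examples $A=\partial h$ and $\xi$ takes finitely many values. Let $n_j$ be the number of observations equal to $j$. Every additive statistic is an affine function of these counts. If the assertion were false, there would be statistics with $\hat z_n-\bar z_n=o_p(n^{-\gamma})$ along a subsequence.

(a) Let $h(z,j)$ equal $z$, $-z$ and $z_+$ for $j=1,2,3$. The third value has probability $n^{-1/2}$, and the first two are equally likely. The pair

$$S=n^{-1/2}(n_2-n_1),\qquad U=n^{-1/4}(n_3-n^{1/2})$$

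has a nondegenerate normal limit. Up to events of vanishing probability, $\hat u=S$ on $\{S<0\}$, and $\hat u=S-1-n^{-1/4}U$ on $\{S>1\}$.

The equation $(R_n)$ reads $\ell\in\bar u+\partial(\bar u_+)$, with $\ell$ affine in $(S,U)$. So the affine function $n^{1/4}(\ell-S)$ is $o_p(1)$ on $\{S<0\}$. This forces its coefficients to tend to zero. But it must equal $-U+o_p(1)$ on $\{S>1\}$, a contradiction.

(b) Put $\rho=n^{-1/6}$. Let $h(z,j)$, $j=1,\dots,4$, equal

$$z^1,\qquad -z^1,\qquad (\rho z^1+z^2)_+,\qquad (\rho z^1-z^2)_+,$$

with probabilities $\frac12-\rho^2$, $\frac12-\rho^2$, $\rho^2$ and $\rho^2$. The triple

$$S=\frac{n_2-n_1}{n^{1/2}},\qquad U=\frac{n_4-n_3}{\rho n^{1/2}},\qquad U'=\frac{n_3+n_4-2n\rho^2}{\rho n^{1/2}}$$

has a nondegenerate normal limit. Substitution shows that, up to events of vanishing probability,

$$\hat u=(S,0)\ \text{ on }\{S<0\},\qquad \hat u=(S-2-\rho^2U',\ \rho U)\ \text{ on }\{|U|<S-2\}.$$

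We are assuming $\bar u-\hat u=o_p(\rho)$. So on both events $|\bar u^2|<\rho|\bar u^1|$, again up to vanishing probability. In this region the second component of $G$ is zero. The second equation of $(R_n)$ is therefore

$$\rho(\bar u^2/\rho)+\ell_1+\ell_2\bar u^1=0,$$

with $\ell_1,\ell_2$ affine in $(S,U,U')$.

Normalize the vector formed by $\rho$ and the coefficients of $\ell_1,\ell_2$ to have length one. Along a subsequence it converges to a nonzero limit $(\kappa,\ell_1^*,\ell_2^*)$. Then $\ell_1^*+\ell_2^*S$ vanishes on one open set, and $\kappa U+\ell_1^*+\ell_2^*(S-2)$ vanishes on another. Both polynomials vanish identically. The first identity forces $\ell_2^*$ to be a constant $c'$ and $\ell_1^*=-c'S$. The second becomes $\kappa U-2c'=0$, so $\kappa=c'=0$. This contradicts the normalization. $\square$

**6. A discussion of the assumptions.** Consider the program

$$\text{minimize } Eh(x,\xi)\quad\text{subject to } Eg_j(x,\xi)\le0,\ j=1,\dots,k,\quad x\in S,$$

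where $S$ is compact and convex. Suppose that $h(\cdot,\xi)$ and $g_j(\cdot,\xi)$ are convex on a neighborhood of $S$, and that their values and Lipschitz constants there are square integrable. Under the Slater condition the multipliers form a bounded set. Choose $\bar y$ larger than all their components, and put $Z=S\times[0,\bar y]^k$, $T=N_Z$ and

$$A((x,y),\xi)=\Big(\partial h(x,\xi)+\sum_jy^j\partial g_j(x,\xi)\Big)\times\{-g(x,\xi)\}.$$

After normalization, Assumptions A1–A3 hold. By the interchange of subdifferentiation and expectation (Rockafellar and Wets 1982), $Z_0$ is the product of the optimal set and the multiplier set. The consistency argument in the proof of Theorem 4.2 shows that the bound $\bar y$ is inactive with probability tending to one.

For two-stage linear programs with recourse, it is enough that the second-stage value functions be finite near $S$ and satisfy the above moment conditions. The density and independence conditions used in Shapiro 1993, §4, are not needed. In particular, the distribution may be discrete, and the constants of §3 do not depend on the number of scenarios or of second-stage bases.

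Assumption A4 holds in two common situations. The first is $A(z,\xi)=A'(z,\xi')+\xi''$, where $\xi''$ is independent of $\xi'$ and has nonsingular covariance. For the program above, this means an independent random term in the linear cost and in the right-hand sides of the expectation constraints. Deterministic constraints can be placed in $S$.

The second is that, for every $z\in Z_0$, the set $A(z,\xi)$ is almost surely a single vector with nonsingular covariance. Selections at points tending to $z$ then converge to this vector in mean square, by the closed graph property and dominated convergence. Assumption A4 follows from compactness of $Z_0$.

In either situation, if the Kuhn–Tucker pair is semi-stable, Theorem 4.1 gives

$$(\hat x_n,\hat y_n)=(\bar x(\zeta_n),\bar y(\zeta_n))+o_p(n^{-1/2}).$$

Thus for convex programs with nonsingular noise, the equivalence of the multipliers does not require strong regularity.

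The role of the matrix can already be seen in a linear program. Let $\xi^1,\xi^2,\xi^3$ be independent standard normal variables, and consider

$$\text{minimize } E[\xi^1]x+s\quad\text{subject to } -s\le E[\xi^2+\xi^3x]\le s,\quad |x|\le1.$$

Its optimal set and its multiplier set are both segments. Under a perturbation of the form (1.1), the optimal $x$ is an endpoint of $[-1,1]$ or is completely undetermined. The sample solution minimizes $N_1x+|N_2+N_3x|$, where $N_j=\nu_n(\xi^j)$. It is the interior point $-N_2/N_3$ whenever $|N_3|>\max(|N_1|,|N_2|)$, which has probability $1/3$. In (4.3) the variable $N_3$ enters through the skew-symmetric term.

We close with a limitation. The bound (3.5) resolves a direction $h$ at its own scale only when $\omega(s,h)$ is large compared with $\delta_n^2\omega(s)$. It therefore does not give the law of $n^{1/2}(\hat x_n-x_0)$ when $x_0$ is unique and Lipschitz stable but the multipliers are not unique. In that case Theorems 3.1 and 4.2 describe the multipliers.
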